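# Bandit Algorithms Without a Typical Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical Gaussian bandit, the regret of Thompson sampling and UCB obeys a strong law of large numbers and a central limit theorem. We determine what becomes of these laws when a play of one arm carries information about other arms. We treat both algorithms under side observations, and Thompson sampling under any finite Gaussian parameter set. In all these environments the play counts almost surely solve a Skorokhod reflection problem in logarithmic time, up to a lower-order error. The classical laws survive weak coupling between arms, but in general they fail. In one four-armed environment, regret divided by $\log T$ oscillates forever between $8/7$ and $11/7$. Larger environments make the algorithms iterate any prescribed piecewise linear map. As a consequence, their asymptotic regret is uncomputable. Even among environments where the strong law holds, no program can separate those in which the regret is within 1% of optimal from those in which it is 100 times larger.

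## 1. Introduction

Fan and Glynn (2022) showed that Thompson sampling (TS) and UCB behave very regularly in the classical Gaussian bandit. The regret $R(T)$ satisfies a strong law of large numbers (SLLN), with $R(T)/\log T$ tending to the Lai–Robbins constant, and it satisfies a central limit theorem (CLT). Their proofs work because each sub-optimal arm is learned about only by playing it.

In many applications, arms share information. The best achievable constant $c^*$ is then the value of a linear program (Graves and Lai 1997), and TS and optimistic algorithms can miss it (Lattimore and Szepesvári 2017). What do they achieve instead? It is natural to expect another constant, given by a fixed-point equation, with Gaussian fluctuations around it.

We show that no such general theory exists, and we identify the law that does hold. All of our environments are stationary and well specified, with a unique optimal arm.

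- **The general law is dynamic.** In the time scale $u=\log t$, the play counts follow a reflection problem whose matrix consists of Kullback–Leibler divergences (Theorem 1). This gives an SLLN and a CLT under weak coupling (Theorem 2). It also gives almost sure convergence on undirected feedback graphs with generic gaps (Theorem 3).
- **The SLLN fails with four arms.** The ratio $R(T)/\log T$ can have an arcsine limit law (Theorem 4). It can also oscillate periodically in $\log\log T$, and even $\mathbb E[R(T)]/\log T$ can fail to converge (Theorem 5).
- **The regret constant is uncomputable.** The algorithms can be made to iterate any piecewise linear map (Theorem 6). Our main result, Theorem 7, turns any program into an environment where $R(T)/\log T$ converges almost surely and in mean. The limit is nearly optimal if the program halts, and arbitrarily far from optimal if it does not.

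These are asymptotic statements, and the oscillations are very slow. Theorems 5–7 use either a structured parameter set or side observations of unequal precision. We do not prove them for unweighted feedback graphs.

Earlier limit theorems point toward regularity. For TS in the classical bandit, Han (2026) proves that the counts of sub-optimal arms are asymptotically deterministic. There, instability comes only from tied optimal arms; see also Kalvit and Zeevi (2021). Deterministic limiting designs for LinUCB are obtained by Fan, Tan and Wei (2025) on the ball and by Liu, Tan and Xu (2026) for small gaps. Regret upper bounds under side observations are due to Caron et al. (2012) and Lykouris et al. (2020). The work closest to Theorem 1 is Gopalan et al. (2014). They derive an upper bound for TS from the observation that a parameter stops being drawn once its accumulated divergence passes $\log T$.

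We borrow several ideas from outside the bandit literature. The contraction argument in Theorem 2 is that of Harrison and Reiman (1981). The spiralling matrix in Theorem 5 is, up to scaling, that of Bernard and El Kharroubi (1991); see also Bramson et al. (2010). Computation by saturated linear networks is due to Siegelmann and Sontag (1995). Gamarnik and Katz (2015) proved undecidability for the deterministic Skorokhod problem, and Andrade et al. (2023) for learning in games. A discrete noise-free rule of the same kind is known informally as the Waterfall Model. These constructions start from an exact initial state. Here we have no control over the initial state, and the conclusions must hold with probability one under noise.

Section 1.1 sets up the models. Section 2 proves the reflection law and its positive consequences, Section 3 gives the four-armed examples, and Section 4 proves universality and uncomputability.

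### 1.1. Model and Preliminaries

The arms are $0,1,\dots,K$, with means $\mu_j$ and gaps $\Delta_j=\mu_0-\mu_j>0$ for $j\ge1$. Arm $j$ is played $N_j(t)$ times up to time $t$, and $R(T)=\sum_{j\ge1}\Delta_jN_j(T)$.

**Model S (side observations).** Let $Q=(q_{ij})$ be a matrix of nonnegative integers with positive diagonal. A play of arm $j$ reveals $q_{ij}$ fresh independent $N(\mu_i,1)$ samples of each arm $i$. This is the model of Wu et al. (2015) with integer precisions, and $0/1$ matrices are feedback graphs. Let $O_i(t)$ be the number of samples of arm $i$ and $\widehat\mu_i(t)$ their mean. After trying each arm once, the algorithm plays at time $t+1$ the arm with the largest score
$$\widehat\mu_i(t)+\sqrt{2\log t/O_i(t)}\quad\text{(UCB)},\qquad \widehat\mu_i(t)+Z_i(t+1)/\sqrt{O_i(t)}\quad\text{(TS)},$$
where the $Z_i(t)$ are independent standard normals.

**Model F (finite parameter set).** The true parameter $\theta^*$ lies in a finite set $\Theta$, and each $\theta\in\Theta$ has a unique optimal arm. A play of arm $j$ reveals only its reward, which is $N(\mu_j(\theta),1)$ under $\theta$. TS draws a parameter from the exact posterior and plays its optimal arm. The prior is arbitrary with full support.

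Unless stated otherwise, each result covers all three algorithms.

**Alternatives.** An *alternative* $i$ is a hypothesis that makes a sub-optimal arm $j(i)$ worth playing. We write $D_{ij}$ for the divergence against it supplied by one play of arm $j$, and $G_i(t)$ for the observed evidence against it.

- In Model S, alternative $i\ge1$ raises $\mu_i$ to $\mu_0$. Here $j(i)=i$, $D_{ij}=q_{ij}\Delta_i^2/2$ and $G_i=O_i(\mu_0-\widehat\mu_i)^2/2$.
- In Model F, the alternatives are the parameters $i$ whose optimal arm $j(i)$ is not $0$. Here $D_{ij}=(\mu_j(i)-\mu_j)^2/2$, and $G_i$ is the log posterior odds of $\theta^*$ against $i$.

Let $I=\{i:D_{i0}=0\}$ be the alternatives that the optimal arm cannot refute. They satisfy $D_{i,j(i)}>0$. The optimal constant of Graves and Lai (1997) and Wu et al. (2015) is
$$c^*=\min\Big\{\sum_{j\ge1}\Delta_jx_j:\ x\ge0,\ (Dx)_i\ge1\text{ for all }i\in I\Big\}.$$

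Put $\ell_i(t)=\sum_jD_{ij}N_j(t)$. The log-likelihood ratio against $i$ is $\ell_i+M_i$, where $M=(M_i)$ is a martingale. When arm $j$ is played, the increment of $M$ is centered Gaussian with a covariance $\Sigma^j$ satisfying $\Sigma^j_{ii}=2D_{ij}$. We have
$$G_i=\ell_i+M_i+r_i,\tag{1}$$
where $r_i=M_i^2/(4\ell_i)$ in Model S and $r_i$ is constant in Model F.

**Realizations.** Every nonnegative rational $K\times K$ matrix $D$ with positive diagonal arises in both models, with $\mu_0=0$ and a common gap $\Delta$.

- In Model S, choose $\Delta$ so that $2D/\Delta^2$ is integral, and use this matrix for arms $1,\dots,K$. Arm $0$ neither gives nor receives side observations.
- In Model F, choose $\Delta$ with $\Delta^2<2\min_jD_{jj}$. Take $\Theta=\{\theta^*,1,\dots,K\}$ with
$$\mu_0(i)=0,\qquad \mu_i(i)=-\Delta+\sqrt{2D_{ii}},\qquad \mu_j(i)=-\Delta-\sqrt{2D_{ij}}\quad(j\ne0,i).$$

We call these environments the *realizations* of $D$.

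**Notation.** We write $u=\log t$, $\psi(u)=\sqrt{u\log\log u}$, $f[u]=f(\lfloor e^u\rfloor)$ and $Y_j(u)=N_j[u]$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Bounds written with $O(\cdot)$ hold almost surely for all large values of the argument. We use Lévy's form of the Borel–Cantelli lemma: the number of occurrences in an adapted sequence of events and the sum of their conditional probabilities are either both finite or asymptotically equal.

## 2. Analysis of Thompson Sampling and UCB

### 2.1. Reflection Law

The algorithms keep the evidence against every alternative above $\log t$, and they play a sub-optimal arm only when this is needed.

**Theorem 1.** *Almost surely, for all large $t$:*

*(a) $\ell_i(t)\ge u-3\psi(u)$ for every $i\in I$;*

*(b) an arm $j\ge1$ is played at time $t+1$ only if $\ell_i(t)\le u+3\psi(u)$ for some $i\in I$ with $j(i)=j$.*

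*Proof of Theorem 1.* Lemma 1 below gives both claims with $G_i$ in place of $\ell_i$ and an error $O(\log u)$. In particular $\ell_i\to\infty$. By (1) and Lemma 6 in the appendix, $|G_i-\ell_i|\le(2+o(1))\psi(\ell_i)$. ∎

**Lemma 1.** *Almost surely, for large $t$, $G_i(t)\ge u-O(\log u)$ for all $i\in I$. An arm $j\ge1$ is played at time $t+1$ only if $G_i(t)\le u+O(\log u)$ for some $i\in I$ with $j(i)=j$.*

*Proof of Lemma 1.* For TS, let $p_i(t)$ be the conditional probability that $i$ is chosen at time $t+1$. This means played in Model S and drawn in Model F.

*Model S.* By Lemma 7 in the appendix, $N_j(t)=O(u)$ for $j\ge1$. Hence the score of arm $0$ is $\mu_0+o(t^{-1/3})$. Arms outside $I$ have linearly many samples, so their scores converge and they are played finitely often. For $i\in I$ we have $O_i=O(u)$. Also $O_i\to\infty$, since otherwise the UCB score of $i$ would diverge, or $p_i$ would stay bounded below.

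For UCB, the score of $i\in I$ eventually equals
$$\mu_0+\big(\sqrt{2u}-\sqrt{2G_i}\big)/\sqrt{O_i}.\tag{2}$$
So a play of $i$ forces $G_i\le u+1$, and a play of arm $0$ forces $G_i\ge u-1$. In particular $G_i(s)\ge u-2$ for some $s\in[t/2,t]$.

For TS, the score of arm $0$ is within $t^{-1/3}$ of $\mu_0$ except with conditional probability $O(e^{-t^{1/4}})$. Each other score is below $\mu_0$ with conditional probability tending to one. The scores are conditionally independent and $G_i=O(u)$, so
$$p_i(t)=(1+o(1))\,\bar\Phi\big(\sqrt{2G_i(t)}\big).\tag{3}$$

*Model F.* The log posterior odds against any parameter have the form (1), so by Lemma 6 they are bounded below. Thus the posterior mass of $\theta^*$ is bounded below, and $N_0(t)$ grows linearly. Alternatives outside $I$ then have summable posterior mass and are drawn finitely often.

*TS in both models.* We have shown that, for some random $c>0$ and all large $t$,
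$$c\,e^{-G_i(t)}/\sqrt u\le p_i(t)\le e^{-G_i(t)},\qquad i\in I.$$
Since $\sum_t1/(t\log^2t)<\infty$, alternative $i$ is chosen only finitely often while $G_i>u+2\log u$. This proves the second claim, and it gives $N_j(t)=O(u)$ in Model F too. By Lévy's lemma, $\sum_{s\le t}p_i(s)=O(u)$. So some $s\in[t/2,t]$ has $p_i(s)=O(u/t)$, and then $G_i(s)\ge u-O(\log u)$.

For all three algorithms, Lemma 6 gives $G_i(t)\ge G_i(s)-O(\log u)$. This proves the first claim. ∎

From now on we assume that each arm has at most one alternative in $I$. This always holds in Model S and in realizations. Arms with no such alternative are played finitely often, so we discard them and regard $D$ as a square matrix.

A *unit* is a set $J$ of arms with identical columns in $D$, for example a single arm. Write $Y_J=\sum_{j\in J}Y_j$. The *demand* of an arm $i\in J$ is
$$g_i(u)=\frac1{D_{ii}}\Big(u-\sum_{k\notin J}D_{ik}Y_k(u)\Big).$$

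**Corollary 1.** *An arm $i\in J$ is played only when $Y_J\le g_i+O(\psi)$, and*
$$Y_J(u)=\sup_{v\le u}\max_{i\in J}g_i(v)^++O(\psi(u)).\tag{4}$$
*Uniformly in $v\le u$,*
$$Y_j(u)-Y_j(v)\le(u-v)/D_{jj}+O(\psi(u)).\tag{5}$$
*The constants depend only on the diagonal entries involved.*

*Proof of Corollary 1.* We have $\ell_i-u=D_{ii}(Y_J-g_i)$, so the first claim is Theorem 1(b). The lower bound in (4) follows from Theorem 1(a), because $Y_J$ is nondecreasing. For the upper bound, apply Theorem 1(b) at the last play of $J$. For (5), apply (a) at $v$ and (b) at the last play of $j$. ∎

Without its error term, (4) is the Skorokhod problem in the orthant with drift $-\mathbf 1$ and reflection matrix $D$. Its linear solutions $Y(u)=xu$ are given by
$$x\ge0,\qquad Dx\ge\mathbf 1,\qquad x\cdot(Dx-\mathbf 1)=0.\tag{6}$$

### 2.2. Strong Law of Large Numbers and Central Limit Theorem

Let $\Gamma_{ij}=D_{ij}/D_{ii}$ for $i\neq j$, and $\Gamma_{ii}=0$.

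**Theorem 2.** *Suppose $\Gamma$ has spectral radius less than one. Then (6) has a unique solution $x$, and $R(T)/\log T\to c=\sum_j\Delta_jx_j$ almost surely. Let $S$ be the support of $x$. If $(Dx)_i>1$ for all $i\notin S$, then*
$$\frac{R(T)-c\log T}{\sqrt{\log T}}\Rightarrow N\Big(0,\sum_{j\in S}x_j\,\lambda^\top\Sigma^j_S\lambda\Big),\qquad\lambda=(D_S^\top)^{-1}\Delta_S.$$

In Model S the variance equals $2|\lambda|^2$. Without side observations this is $\sum_j8/\Delta_j^2$, as found by Fan and Glynn (2022).

*Proof of Theorem 2.* Put $b_j=1/D_{jj}$. Then (6) reads $x=(b-\Gamma x)^+$, and this map is a contraction in a weighted maximum norm. By (4), the vector with entries $e_j=\sup_{v\le u}|Y_j(v)-x_jv|$ satisfies $e\le\Gamma e+O(\psi)$. Hence $e=O(\psi)$, which is the SLLN.

Under the extra hypothesis, arms outside $S$ are played finitely often. Repeating the proof of (4) with Lemma 1 gives, for $j\in S$,
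$$Y_j(u)=\sup_{v\le u}\big(b_j(v-M_j[v])-(\Gamma_SY_S(v))_j\big)^++O(\log u).\tag{7}$$
Let $\widehat Y(u)=x_Su-D_S^{-1}M_S[u]$, so that $\widehat Y_j=b_j(u-M_j)-(\Gamma_S\widehat Y)_j$. By (5) and Lemma 6, for any $\epsilon>0$ and all $v\le u$,
$$|M[u]-M[v]|\le\epsilon(u-v)+O(u^{1/3}).$$
Since $x_S>0$, each $\widehat Y_j$ is within $O(u^{1/3})$ of its running maximum. So $\widehat Y$ satisfies (7) with error $O(u^{1/3})$, and the contraction gives $Y_S-\widehat Y=O(u^{1/3})$. Therefore
$$R[u]=cu-\lambda\cdot M_S[u]+O(u^{1/3}).$$
The martingale term is a Brownian motion evaluated at time $(\sum_jx_j\lambda^\top\Sigma_S^j\lambda+o(1))u$, and the CLT follows. ∎

**Theorem 3.** *In Model S with $Q$ symmetric, almost surely every limit point of $Y(u)/u$ solves (6). For Lebesgue-almost every vector of gaps, $R(T)/\log T$ converges almost surely, possibly to a random limit.*

*Proof of Theorem 3.* Let $b_j=2/\Delta_j^2$, $z=QY-ub$ and $V(u)=\int_0^ub\cdot Y$. By Theorem 1, $z\ge-O(\psi)$, and $z_j=O(\psi)$ when $j$ is played.

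The function $\frac12Y\cdot QY-u\,b\cdot Y+V$ is constant between plays, and it jumps by $z_j+q_{jj}/2$ at a play of $j$. It is therefore $O(u\psi)$, which rearranges to
$$Y\cdot z=u^3(V/u^2)'+O(u\psi).$$
Now $V/u^2$ is bounded and $Y\cdot z\ge-O(u\psi)$. So $x(u)=Y(u)/u$ satisfies $\int^\infty|x\cdot(Qx-b)|\,du/u<\infty$. By (5), $x$ is Lipschitz in $\log u$ up to a vanishing error. Hence $x\cdot(Qx-b)\to0$, and every limit point solves (6).

The set of limit points is connected. It remains to note that (6) has finitely many solutions, unless $b_S$ lies in the range of a singular principal submatrix $Q_S$. That happens only for a null set of gaps. ∎

## 3. Failure of the Strong Law

### 3.1. Arcsine Law

**Theorem 4.** *Consider Model S on the feedback graph with $K=3$ in which arms $1$ and $2$ observe each other, and arm $1$ also observes arm $3$. Let all gaps equal $1$. Then $R(T)/\log T\Rightarrow2+2A$, where $A$ has the arcsine law on $[0,1]$.*

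*Proof of Theorem 4.* Apply Lemma 2 to arms $1$ and $2$, with $d=1/2$. The demand of arm $3$ is $2u-Y_1=Y_2+O(\psi)$, so $Y_3=Y_2+O(\psi)$ by (4). Thus $R[u]/u=2+2A(u)+o(1)$, and $A(u)$ has Lévy's arcsine law. ∎

**Lemma 2.** *In a realization, suppose that two arms satisfy $\ell_a=\ell_{a'}=d(N_a+N_{a'})$. Then $Y_a+Y_{a'}=u/d+O(\psi)$. Moreover, for some Brownian motion $B$,*
$$\frac{d\,Y_{a'}(u)}u=A(u)+o(1),\qquad A(u)=\frac1u\,\big|\{s\le u:B(s)>0\}\big|.$$

*Proof of Lemma 2.* The first claim follows from Theorem 1. The martingale $M_a-M_{a'}$ has quadratic variation $4\ell_a$ in Model S and $8\ell_a$ in Model F. So it is a constant multiple of $B(\ell_a)$.

By Lemma 1, a late play of $a$ requires $G_a-G_{a'}\le O(\log u)$, and symmetrically for $a'$. Hence, for large $n$, play number $n+1$ of the pair goes to $a'$ if $B(dn)>n^{1/4}$, and to $a$ if $B(dn)<-n^{1/4}$. In either case $B$ keeps its sign on $[dn,d(n+1)]$, by Lemma 6. The remaining $n$ have density zero by Kronecker's lemma, since $\sum_nn^{-1}\mathbb P(|B(dn)|\le n^{1/4})<\infty$. ∎

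### 3.2. Persistent Oscillation

Theorem 4 depends on an exact tie between two rows of $D$. The next example does not. Let
$$D^\circ=\frac12\begin{pmatrix}1&6&0\\0&2&6\\3&0&2\end{pmatrix},$$
which Model S realizes with $\Delta=1$. Here (6) has the unique solution $(\frac12,\frac14,\frac14)$, and so it predicts $R(T)\sim\Delta\log T$. This prediction is wrong on almost every trajectory.

**Theorem 5.** *In the realizations of $D^\circ$, almost surely,*
$$\liminf_{T\to\infty}\frac{R(T)}{\Delta\log T}=\frac87,\qquad\limsup_{T\to\infty}\frac{R(T)}{\Delta\log T}=\frac{11}7.$$
*In Model F there are priors for which $\mathbb E[R(T)]/\log T$ does not converge.*

*Proof of Theorem 5.* In the notation of Lemma 3 below,
$$R[u]/\Delta=2y_1+y_2+y_3=u+|E_1\cap[0,u]|+O(\psi).$$
The ratio $|E_1\cap[0,u]|/u$ is a continuous periodic function of $\log(u/\zeta)$. Its minimum is $1/7$, at $u=2\zeta8^n$, and its maximum is $4/7$, at $u=4\zeta8^n$. This proves the first claim.

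For the second claim, choose a prior with $G(0)=(0,h,0)$. Apply Step 2 of the proof of Lemma 3 from time $0$, with $L=\sqrt h$. With probability tending to one as $h\to\infty$, the leads defined there satisfy $h_1=h$ and $h_{k+1}=2h_k+O(h_k^{2/3})$ for all $k$, with an absolute constant. Since $\zeta=\lim2^{-k}h_k$, it follows that $2\zeta/h\to1$ in probability.

Fix $h$ large. By Lemma 7, $R(T)/\log T$ is uniformly integrable. So $\mathbb E[R(T)]/(\Delta\log T)$ has a limit near $8/7$ along $\log T\sim h8^n$, and a limit near $11/7$ along $\log T\sim2h8^n$. ∎

**Lemma 3.** *Let the first three rows of $D$ be those of $D^\circ$, extended by zeros. In a realization of $D$, put $(y_1,y_2,y_3)=(Y_1/2,Y_2,Y_3)$. Almost surely there is $\zeta>0$ such that*
$$y_c(u)=|E_c\cap[0,u]|+O(\psi(u)),\qquad E_c=\bigcup_{k\in\mathbb Z,\ k\equiv c\ (3)}[\zeta2^k,\zeta2^{k+1}).$$
*The constant in the error term is absolute.*

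*Proof of Lemma 3.* Indices are taken modulo $3$, so that $\ell_c=y_c+3y_{c+1}$. We count only plays of these three arms. There are infinitely many of them, by Theorem 1(a).

*Step 1: one phase.* Let $\lambda$ differ from $(\ell_1,\ell_2,\ell_3)$ by a constant vector. Suppose that, for some $e\ge1$,
$$\text{arm }c\text{ is played only when }\lambda_c\le\min\lambda+e.\tag{8}$$
A *$c$-phase* starts at a moment when $\lambda_c\le\min\lambda+e$, and ends just before the next play of $c+1$. At its start, let $h=\lambda_{c+1}-\lambda_c$, which we call the *lead*, and let $h'=\lambda_{c-1}-\lambda_c$. Both are at least $-e$.

Let $\delta_c$ and $\delta_{c-1}$ be the increments of $y_c$ and $y_{c-1}$ since the start of the phase. By (8):

- a play of $c-1$ requires $h'+\delta_{c-1}+2\delta_c\le e$, so $\delta_{c-1}=O(e)$ throughout;
- a play of $c$ requires $\delta_c\le h+3\delta_{c-1}+e$, so $\delta_c\le h+O(e)$ throughout;
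- the phase can end only when $\delta_c\ge h-e$.

So the phase has at most $2h+O(e)$ plays and ends with $\delta_c=h+O(e)$. A $(c+1)$-phase then starts, with
$$h_{\rm new}=2h+h'+O(e),\qquad h'_{\rm new}=O(e).\tag{9}$$

*Step 2: escape from equilibrium.* Let $t_n$ be the time of play number $n$, and let $L\ge1$. Let $\mathcal E_n$ be the event that the following hold for all $m\ge0$:

- $|M_c(t_{n+m})-M_c(t_n)|\le L+m^{2/3}$ for $c=1,2,3$;
- for TS, the arm $j$ of play $n+m+1$ had $p_j\ge e^{-L-m^{2/3}}(p_1+p_2+p_3)$ when it was chosen.

Given the past at $t_n$, the second condition fails at $m$ with probability at most $3e^{-L-m^{2/3}}$. Together with Gaussian tail bounds, this shows that the conditional probability of $\mathcal E_n$ tends to one as $L\to\infty$. The convergence is uniform in the past, and $n$ may be a stopping index. Fix $L$ so that this probability is at least $1/2$.

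We claim that on $\mathcal E_n$, for large $n$, the arm $j$ of play $n+m+1$ satisfies
$$G_j\le\min_cG_c+L+m^{2/3}+1.\tag{10}$$
In Model F this holds for every $n$, since $p_j/p_c=e^{G_c-G_j}$. For TS in Model S it follows from (3), because $e^g\bar\Phi(\sqrt{2g})$ decreases in $g$.

For UCB, write (2) as $\mu_0+(u-G_c)w_c$, where $w_c=2/(\sqrt{O_c}(\sqrt{2u}+\sqrt{2G_c}))$. If $G_c<G_j$, then Lemma 1 puts both within $O(\log u)$ of $u$. The gaps are equal, so $w_c/w_j=1+O(\psi/u)$. Then $(u-G_j)w_j\ge(u-G_c)w_c$ gives $G_j-G_c=o(1)$. This proves (10).

Now put $\lambda=G(t_n)+\ell-\ell(t_n)$. In Model F, the event $\mathcal E_n$ and (10) give (8) at step $m$ with $e=O(L+m^{2/3})$. In Model S there is a further error from the increments of $r_c=M_c^2/(4\ell_c)$. Since $M_c/\ell_c\to0$, this error is $o(1)(m+L)$ as $n\to\infty$. So for any $\epsilon>0$ there is a deterministic $L'$ such that, for large $n$, on $\mathcal E_n$, (8) holds with $e=\epsilon m+L'$.

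Take $\epsilon$ small and then $H$ large. Suppose also that $\max_cG_c(t_n)-\min_cG_c(t_n)\ge H$. Start a phase at $t_n$ with the arm of smallest $G_c$. Let $h_k$ be the lead of the $k$th phase, and let $m_k$ be the number of plays between $t_n$ and its start.

By Step 1, phase $k$ is finite and has $e=O(\epsilon(m_k+h_k)+L')$. The first phase has $\max(h,h')\ge H$, so (9) gives $h_2\ge H/2$ and $m_2\le4h_2$. Induction with (9) and $m_{k+1}\le m_k+2h_k+O(e)$ then gives
$$1.9\,h_k\le h_{k+1}\le2.1\,h_k,\qquad m_k\le4h_k\qquad(k\ge2).\tag{11}$$

It remains to find such an $n$. A play of $c$ leaves $G_{c+1}$ unchanged and gives $M_{c-1}$ a nondegenerate Gaussian increment. By Lévy's lemma, $G_{c-1}-G_{c+1}$ changes by more than $2H$ in a single play infinitely often. So the spread $\max_c G_c-\min_c G_c$ is at least $H$ at infinitely many stopping indices. At each of them, $\mathcal E_n$ has conditional probability at least $1/2$. By Lévy's zero–one law, $\mathcal E_n$ occurs at infinitely many of them. Thus almost surely some sequence of phases satisfies (11).

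*Step 3: asymptotics.* Renumber the phases so that phase $k$ is a $c$-phase with $c\equiv k$, and let it start at logarithmic time $u_k$. The number of plays up to $u$ is of order $u$. So by (11), $u_k$ is of order $h_k$ and grows geometrically.

Apply Step 1 again, now with $\lambda=\ell$ and $e=O(\psi)$, as Theorem 1 allows. During phase $k$, only plays of $c$ change $\ell_c$. Hence $\ell_c=u+O(\psi)$ and $\delta_c=u-u_k+O(\psi)$. This gives
$$u_{k+1}=u_k+h_k+O(\psi(u_k)),\qquad h_{k+1}=2h_k+O(\psi(u_k)).$$
Subtracting and summing gives $h_k=u_k+O(\psi(u_k))$. It follows that $u_k=\zeta2^k+O(\psi(u_k))$ for some $\zeta>0$. Summing the increments of $y_c$ over the phases completes the proof. ∎

The oscillation is stable under perturbation. A change of size $\epsilon$ in $D^\circ$ adds $O(\epsilon m)$ to the error in Step 2 and $O(\epsilon u)$ to the errors in Step 3. It therefore moves the two limits in Theorem 5 by only $O(\epsilon)$.

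## 4. Universality

### 4.1. Simulation of Dynamical Systems

We now use the oscillation as a clock. Call a map *piecewise linear* if it is built from the coordinates and rational constants by finitely many maxima, minima and rational linear combinations. Let $\operatorname{sat}(x)=\min(1,x^+)$, applied coordinatewise.

**Theorem 6.** *Let $F:[0,1]^d\to[0,1]^d$ be piecewise linear. One can compute a matrix $D$, units $J_1,\dots,J_d$, a rational $\delta>0$ and an integer $\nu\ge2$ with the following property. In the realizations of $D$, let $\zeta$ be as in Lemma 3, and put $v_n=2\zeta8^n$ and $\varepsilon_n=\psi(v_n)/v_n$. Then the normalized counts*
$$x_n^i=\operatorname{sat}\Big(\frac{Y_{J_i}(6v_n/5)-v_n}{\delta v_n}\Big)$$
*almost surely satisfy $x_{n+\nu}=F(x_n)+O(\varepsilon_n)$. The constant is deterministic and computable from $F$.*

*Proof of Theorem 6.* We specify arms by their demands. An arm of a unit $J$ can be given any demand $\rho u-\sum_{J'\ne J}c_{J'}Y_{J'}$ with rational $\rho>0$ and $c_{J'}\ge0$. Its row of $D$ then has entries $1/\rho$ on $J$ and $c_{J'}/\rho$ on $J'$.

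*Step 1: gates.* Let arms $1,2,3$ be those of Lemma 3, and write $w_k=\zeta2^k$. For $k\equiv c$ and $u\in[w_k,2w_k]$, that lemma gives, up to $O(\psi)$,
$$\ell_c=u,\qquad\ell_{c+1}=2w_k,\qquad\ell_{c-1}=3u-2w_k.$$
Define $\gamma_c=7u-3(\ell_c+\ell_{c-1})$. Call $(3w_k/4,\,6w_k/5)$ *window $k$*; these intervals are disjoint. On a window with $k\equiv c$,
$$\gamma_c(u)=\min(4u-3w_k,\ 6w_k-5u)+O(\psi),\tag{12}$$
whose maximum is $w_k+O(\psi)$. Outside these windows, $\gamma_c\le O(\psi)$.

*Step 2: registers.* The other units are arranged in layers $1,2,3$. A unit of layer $c$ has two arms, with demands
$$\gamma_c\qquad\text{and}\qquad\beta\gamma_c-2\alpha\cdot Y^{(c-1)}-4\alpha'\cdot Y^{(c-2)}.$$
Here $Y^{(c)}$ is the vector of unit counts in layer $c$, and $\alpha,\alpha'\ge0$ are rational vectors. We set $\beta=1+|\alpha|_1+|\alpha'|_1+\delta b$ for a rational $b$. The number $\delta\le1/2$ is chosen so that $\delta|b|\le1/2$ for every unit.

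By (4) and the first demand, the count of each unit is eventually at least $u/9$. Outside the windows of its layer, its demands are at most $O(\psi)$. By Corollary 1, it is eventually not played there at all.

Let $X_k$ be the vector of counts of layer $k$ at the end of window $k$, divided by $w_k$. Since the other layers are constant during that window, (4) and (12) give, for each unit $J$,
$$X^J_k=\max\big(X^J_{k-3}/8,\ 1,\ \beta-\alpha\cdot X_{k-1}-\alpha'\cdot X_{k-2}\big)+O(\psi(w_k)/w_k).$$
All coordinates are at least $1-o(1)$, so the third entry is at most $3/2+o(1)$. Hence $X_k^J\le2$ eventually, and the first entry can then be dropped. With $\xi_k=(X_k-\mathbf 1)/\delta$, we obtain
$$\xi_k^J=(b-\alpha\cdot\xi_{k-1}-\alpha'\cdot\xi_{k-2})^++O(\psi(w_k)/w_k).\tag{13}$$
The constant depends only on $\delta$ and the coefficients of $J$.

*Step 3: weights of either sign.* Let $W=W^+-W^-$ be a rational matrix and $b$ a rational vector, and let layer 1 hold $\xi$. Using (13), let the next three updates be
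$$\bar\xi=(2\cdot\mathbf 1-\xi)^+,\qquad\tilde\xi=(\mathbf 1-b+2W^-\mathbf 1-W^+\xi-W^-\bar\xi)^+,\qquad\xi_{\rm new}=(\mathbf 1-\tilde\xi)^+.$$
Eventually $\xi\le2$, so $\tilde\xi=(\mathbf 1-W\xi-b)^+$. Hence $\xi_{\rm new}=\operatorname{sat}(W\xi+b)$, up to the errors in (13).

*Step 4: general maps.* On the cube, $F$ is a composition of $\nu\ge2$ maps of the form $\operatorname{sat}(W\cdot+b)$, and we may take the first to be $\operatorname{sat}$ itself. To see this, rescale each intermediate quantity into $[0,1]$ and use $\max(f,g)=f+L\operatorname{sat}((g-f)/L)$ with $L$ large.

Divide $\xi$ into $\nu$ blocks arranged in a cycle, and let the $j$th map write block $j$ from block $j-1$. This is a single map of the form in Step 3. Layer 1 is updated at the times $v_n$, and block $0$ gives $x_n$. ∎

### 4.2. Uncomputability of the Regret Constant

It is undecidable whether a two-counter machine started from zero counters halts (Minsky 1967).

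**Theorem 7.** *Given a two-counter machine and a rational $\epsilon>0$, one can compute a matrix $D$ with the following property. In its realizations, $R(T)/\log T$ converges almost surely and in $L^1$ to a constant $c$, and*
$$c\le(1+\epsilon)c^*\ \text{ if the machine halts},\qquad c\ge c^*/\epsilon\ \text{ if it does not}.$$
*Consequently, no program approximates the regret constant of TS or UCB within any fixed factor, even on environments where the SLLN is known to hold.*

Theorem 6 alone does not suffice, because early noise leaves the simulation in an unknown state. We therefore add two random inputs. The first restarts the machine again and again. The second erases any false record that it has halted.

*Proof of Theorem 7.*

*Step 1: the map.* Encode the control state of the machine by a unit vector, and a counter value $k$ by $2^{-k}$. Let $\chi^0$ encode the initial configuration, and let $\chi^{\rm halt}$ denote the coordinate of the halting state in a vector $\chi$.

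On encodings, one step of the machine agrees with a piecewise linear map $P$ of the cube. Indeed, $\operatorname{sat}(2x-1)$ tests a counter for zero, and $x/2$ and $\operatorname{sat}(2x)$ increment and decrement it. Each new coordinate is the maximum, over the transition rules, of the minimum of that rule's $0/1$ tests and its output value.

The state of our system is $(\chi,f,m)$. The flag $f$ records that the current run started cleanly, and $m$ will tend to $1$ unless halts keep occurring. Given inputs $\varphi,\eta\in[0,1]$, put $r=\operatorname{sat}(4\varphi-1)$ and
$$\begin{aligned}
\chi'&=\max\big(\min(P(\chi),1-r),\ \min(\chi^0,r)\big),\\
f'&=\max\big(\min(f,\operatorname{sat}(2-8\varphi)),\ \operatorname{sat}(4\varphi-2)\big),\\
m'&=\operatorname{sat}\big(2m+\eta-16(\min(f,\chi^{\rm halt})-\tfrac12)^+\big).
\end{aligned}\tag{14}$$

Apply the construction of Theorem 6, with two further coordinates in block $0$ for the inputs. These are held by the arms of Lemmas 4 and 5 below, which are eventually played only in the windows of layer 1.

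Fix a residue class modulo $\nu$ and renumber its terms by $n$. The state at $n+1$ is then given by (14), applied to the state and inputs at $n$, with an error of at most $C\varepsilon_n$ in each coordinate. By (13), $C$ does not depend on the parameter $\kappa$ of Lemma 5. Choose $\kappa$ so that $\eta_n\ge3C\varepsilon_n$ infinitely often. Note that $\varepsilon_n$ decreases exponentially.

*Step 2: a halting machine gives $m_n\to0$.* Suppose the machine halts after $\tau$ steps. Let $n$ be a large index with
$$\varphi_n\ge3/4,\qquad\varphi_{n+1},\dots,\varphi_{n+\tau}\le1/8.\tag{15}$$
Up to $O(\varepsilon_n)$, step $n$ sets $(\chi,f)=(\chi^0,1)$, and the next $\tau$ steps run the machine while keeping $f=1$. Hence $m_{n+\tau+2}=O(\varepsilon_n)$.

By Lemma 4, such indices have gaps $o(n)$. By Lemma 5, $m_{k+1}\le2m_k+O(\varepsilon_k)$ for all large $k$. So $m_n\le2^{o(n)}\varepsilon_{n-o(n)}\to0$.

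*Step 3: a non-halting machine gives $m_n\to1$.* Let $n'$ be the last index before $n$ with $\varphi_{n'}>1/4$. By Lemma 4, $n-n'=o(n)$. There are two cases.

- If $\varphi_{n'}\le1/2$, step $n'$ sets $f$ to zero, and only the errors increase it afterwards. So $f_n=o(1)$.
- If $\varphi_{n'}>1/2$, step $n'$ sets $\chi=\chi^0$, and the later steps apply $P$. Since $P$ is Lipschitz, $\chi_n$ is within $e^{o(n)}\varepsilon_{n'}=o(1)$ of a configuration that the machine really reaches. So $\chi_n^{\rm halt}=o(1)$.

Thus the subtracted term in (14) eventually vanishes, and
$$m_{n+1}\ge\min(1,\,2m_n+\eta_n)-C\varepsilon_n.$$
At a large index with $\eta_n\ge3C\varepsilon_n$, this gives $m_{n+1}\ge2C\varepsilon_{n+1}$. From then on, $m_{k+1}\ge\min(1-C\varepsilon_k,\frac32m_k)$. So $m_n\to1$.

Steps 2 and 3 apply to every residue class. Hence the whole sequence converges to $m_\infty$, which is $0$ if the machine halts and $1$ otherwise.

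*Step 4: converting $m_\infty$ into regret.* Let $J$ be the unit of block $0$ in layer 1 that holds $m$. Add an arm $o_1$ with demand $(1+\delta)\gamma_2-2Y_J$. On a window $k\equiv2$, this demand has maximum $(\delta(1-m_\infty)+o(1))w_k$, and outside these windows it is at most $O(\psi)$. By (4), $Y_{o_1}=o(u)$ if $m_\infty=1$, while eventually $Y_{o_1}\ge\delta u/9$ if $m_\infty=0$.

Let $\mathcal A$ be the set of sub-optimal arms built so far, and put
$$b_0=\sum_{j\in\mathcal A}1/D_{jj},\qquad b_1=b_0/\epsilon,\qquad b_2=(2b_0+b_1)/\epsilon.$$
Add three more arms $o_2,o_3,o_4$, with respective demands
$$b_2\big(u-10Y_{o_1}/\delta\big),\qquad b_0u-\sum_{j\in\mathcal A}Y_j,\qquad b_1u.$$
By (4), $Y_{o_2}/u\to b_2m_\infty$ and $Y_{o_4}/u\to b_1$. By (5), the demand of $o_3$ is nondecreasing up to $O(\psi)$. So $Y_{o_3}+\sum_{j\in\mathcal A}Y_j=b_0u+O(\psi)$, which cancels all the oscillations. Therefore, almost surely,
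$$R(T)/\log T\to c=\Delta(b_0+b_1+b_2m_\infty).$$
Lemma 7 gives convergence in $L^1$.

Finally, the constraint for $o_4$ gives $c^*\ge\Delta b_1$. The vector with $x_{o_2}=0$ and $x_j=1/D_{jj}$ otherwise is feasible, because $o_1$ covers the constraint for $o_2$. So $c^*\le\Delta(2b_0+b_1)$. Both bounds on $c$ follow. Since $c^*$ is computable by linear programming, an approximation of $c$ within a fixed factor would decide the halting problem. ∎

In the next two lemmas, an arm's *reading* is its count normalized as in Theorem 6. Readings are taken along a fixed residue class modulo $\nu$, renumbered so that $v_{n+1}=8^\nu v_n$.

**Lemma 4.** *Add arms $a,a'$ with demands $u-Y_{a'}$ and $u-Y_a$, and an arm with demand $(1+\delta)\gamma_1-\delta Y_a$. The last arm is eventually played only in the windows of layer 1. Let $\varphi_n$ be its reading. Almost surely, for every $\tau$, the indices satisfying (15) have gaps $o(n)$.*

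*Proof of Lemma 4.* By (5) and (12), on the window around $v_n$ the last demand has maximum $(1+\delta)v_n-\delta Y_a(v_n)+O(\psi)$. Outside the windows of layer 1 it is at most $O(\psi)$. The first claim follows as in the proof of Theorem 6, and Lemma 2 gives $\varphi_n=A(v_n)+o(1)$.

For a fixed $q>0$, consider the events
$$A(q8^{\nu n})>0.9,\qquad A(q8^{\nu(n+i)})<0.1\quad(1\le i\le\tau).$$
They have positive probability. Indeed, with $s=q8^{\nu n}$, it suffices that $B>0$ on $[s/100,s]$ and $B<0$ on $[2s,8^{\nu\tau}s]$. Brownian scaling is ergodic, so these events occur along a set of $n$ with positive density. Such a set has gaps $o(n)$.

This holds simultaneously for all rational $q$. Since $A$ is $1$-Lipschitz in $\log u$, it remains to choose a rational $q$ with $|\log(q/v_0)|<0.01$. ∎

**Lemma 5.** *For a rational $\kappa>0$, add an arm $s$ with demand $u$, and an arm $z$ with demand $\gamma_1+\kappa(u-Y_s)$. Arm $z$ is eventually played only in the windows of layer 1, and its reading satisfies $\eta_n=O(\varepsilon_n)$. For a computable absolute constant $C_0$, almost surely,*
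$$\limsup_{n\to\infty}\eta_n/\varepsilon_n\ge8^{-\nu/2}\kappa-C_0.$$

*Proof of Lemma 5.* Since $Y_s=u+O(\psi)$, the demand of $z$ is $\gamma_1+O(\psi)$. The first two claims follow as in the proof of Theorem 6.

The row of $z$ is given by $(7+\kappa)\ell_z=Y_z+3(\ell_1+\ell_3)+\kappa Y_s$. In particular $\ell_z\le2u$ eventually. Lemma 1 gives $\ell_z\ge u-M_z-O(\log u)$. Since $G_s$ changes only at plays of $s$, Lemmas 1 and 6 also give $Y_s\le u-M_s+O(\log u)$. Therefore
$$Y_z\ge\gamma_1+\kappa(M_s-M_z)-7M_z-O(\log u).$$
By (12) and Lemma 6, for large $n$ this implies
$$Y_z(v_n)\ge v_n+\kappa(M_s-M_z)[v_n]-C_0\psi(v_n).$$

The increments of $M_s$ and $M_z$ are uncorrelated in Model S and nonpositively correlated in Model F. So $M_s-M_z=B(V)$ for a Brownian motion $B$, where $2(\ell_s+\ell_z)\le V\le4(\ell_s+\ell_z)$. Eventually $3u\le V\le13u$.

The functional law of the iterated logarithm (Strassen 1964) implies that, for each $\rho>1$, almost surely there are arbitrarily large $r$ with $B\ge\psi(r)$ throughout $[r,\rho r]$. Take $\rho=5\cdot8^\nu$, and choose $n$ with $r/3\le v_n<8^\nu r/3$. Then $V[v_n]\in[r,\rho r]$, and so $(M_s-M_z)[v_n]\ge8^{-\nu/2}\psi(v_n)$. Since $\delta\le1$, the bound follows. ∎

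## Appendix. Technical Lemmas

**Lemma 6.** *On an enlarged probability space, any fixed linear combination of the $M_i$ equals $B(V(t))$. Here $B$ is a standard Brownian motion, and $V$ is the sum of the conditional variances of the increments given the arms played. Almost surely, as $s\to\infty$ and uniformly in $s'\le s$,*
$$|B(s)|\le(\sqrt2+o(1))\psi(s),\qquad|B(s)-B(s')|=O\Big(\sqrt{(1+s-s')\log s}\Big).$$
*Consequently, when $\ell_i\to\infty$, we have $|M_i|\le(2+o(1))\psi(\ell_i)$, $r_i=O(\log\log\ell_i)$, and $G_i(t)\ge G_i(t')-O(\log\ell_i(t))$ uniformly in $t'\le t$.*

*Proof of Lemma 6.* To construct $B$, interpolate the conditionally Gaussian increments by independent Brownian bridges. If $V$ is bounded, continue with an independent Brownian motion. The first bound is the law of the iterated logarithm. The second follows from Gaussian tail bounds over pairs of integers and over unit intervals, together with the Borel–Cantelli lemma. For the consequences, use $V=2\ell_i$, equation (1), and the bound $x-C\sqrt{(1+x)\log s}\ge-O(\log s)$ for $x\ge0$. ∎

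**Lemma 7.** *Suppose $D_{i,j(i)}>0$ for every alternative, as holds in Model S and in all realizations. Then there are a constant $C$ and an integrable random variable $X$ such that $N_j(T)\le C\log T+X$ for all $T$ and all $j\ge1$.*

*Proof of Lemma 7.* In Model F, the expected number of draws of $i$ made while $G_i(t)>2\log t$ is finite. Also $G_i\ge\ell_i/2-X_i$, where $X_i$ is a constant plus the supremum of a Brownian motion with negative drift. So $X_i$ is integrable. Every other draw of $i$ requires $D_{i,j(i)}N_{j(i)}(t)\le4\log t+2X_i$, which proves the claim.

In Model S, let $\epsilon=\min_j\Delta_j/3$. At a play of $j\ge1$ after the initial round, one of the following holds:

1. $O_j\le4\epsilon^{-2}\log t$;
2. $\widehat\mu_j>\mu_j+\epsilon$;
3. $O_j>4\epsilon^{-2}\log t$ and the score of $j$ exceeds $\widehat\mu_j+\epsilon$;
4. all scores are at most $\mu_0-\epsilon$.

Different plays of $j$ have different values of $O_j$. So case 1 contributes at most $4\epsilon^{-2}\log T$ plays, and case 2 has finite expected count. Case 3 is impossible for UCB and has probability at most $t^{-2}$ for TS. For UCB, the expected count of case 4 is at most
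$$\sum_{t,n}\exp\big(-\log t-\epsilon\sqrt{2\log t}-\epsilon^2n/2\big)<\infty.$$

For TS we use the comparison of Agrawal and Goyal (2013). Let $\pi_n$ be the conditional probability that the score of arm $0$ exceeds $\mu_0-\epsilon$ when it has $n$ samples. Case 4 is then at most $(1-\pi_n)/\pi_n$ times as likely as a play of arm $0$. Each $n$ accounts for at most one such play, so the expected count is at most $\sum_n\mathbb E[(1-\pi_n)/\pi_n]$.

Now $\pi_n$ has the law of $\Phi(Z+a)$, with $Z$ standard normal and $a=\epsilon\sqrt n$. Using $\Phi(x)\ge\Phi'(x)/(1+|x|)$ for $x\le0$, we obtain
$$\mathbb E\Big[\frac{1-\pi_n}{\pi_n}\Big]\le2\bar\Phi(a/\sqrt2)+e^{-a^2/2}(a^{-1}+a^{-2}),$$
which is summable in $n$. ∎
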